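\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Identification and Fault Diagnosis of Unknown 1-D Semilinear Parabolic PDE Systems from One Boundary Sensor Along a Dithered Recurrent Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies identification and fault detection and isolation (FDI) for one-dimensional semilinear parabolic partial differential equations (PDEs). The reaction term is an unknown function of position, state and input, with a Lipschitz gradient in the last two. Only the boundary value at a flux-actuated end is measured, and one explicit deterministic dither of arbitrarily small amplitude is added to all inputs. We prove that any model with a bounded trajectory reproducing the output of one recurrent plant trajectory must agree with the plant along that trajectory, up to an unavoidable static offset of the state. Neither analyticity, stability, a parametrization, a known initial state nor repeated experiments are needed. The key step is a persistent excitation theorem for general nonlinear systems with a smoothing property. As a consequence, under sufficiently small noise, residuals computed from recorded data alone detect with bounded delay every abrupt fault of this regularity that does not vanish on the normal trajectory. They also separate any two trained modes that are not related by an offset. Both conditions are necessary. The delay and the admissible noise level are shown to exist but are not computed.
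\end{abstract}

\begin{IEEEkeywords}
Partial differential equations, fault detection and isolation, deterministic learning, persistent excitation, boundary measurement, universal inputs.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{hermal} and transport-reaction processes are distributed parameter systems in which a fault may develop at any location, while instruments can often be placed only at the boundary. Fault detection and isolation (FDI) methods are available for actuator faults of modeled processes \cite{EG} and for linear equations \cite{DPM,FD}. When the nonlinear dynamics are unknown, a small fault is hard to tell apart from the uncertainty.

Zhang, Yuan, Zeng and Wang \cite{ZYZW} proposed to remove this difficulty by learning the uncertainty first. They use deterministic learning \cite{WH}, according to which a recurrent trajectory is persistently exciting (PE) for the dynamics along it. Their scheme measures the state at every location, its guarantees concern a Galerkin truncation, and its detectability and isolatability conditions are sufficient only. Other forms of this excitation principle \cite{KGPB,YZF} also rest on regressors evaluated along the state trajectory. This leaves a basic question. Does recurrence still reveal unstructured dynamics, and hence arbitrarily small faults, when the infinite-dimensional state is hidden behind a single sensor?

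A natural remedy is an auxiliary signal, as in active diagnosis \cite{CN} and dynamic watermarking \cite{SK}. Inputs that are informative for a whole class of systems are known for linear systems \cite{WRMD}, including infinite-dimensional ones \cite{LM}, and for analytic nonlinear systems \cite{Sus,SW,BHOT}. Those results rest on superposition or on analyticity. Inverse boundary value theory recovers reaction terms by linearization \cite{Isa,KLL,FKU}, in general up to a gauge depending on space and time \cite{KLL}. It uses infinitely many experiments started from the same state. A plant in operation supplies one record from an unknown state, and this state may be correlated with any deterministic input.

In this paper the question is answered affirmatively for one-dimensional semilinear equations with a Lipschitz gradient, a flux actuator at the sensor, and a fixed dither on every input. The dither is a sum of pseudo-random binary signals on finer and finer time scales. Tracking the hidden states of two systems takes a bounded number of bits per unit time, whatever the precision. A mismatch between their linearizations would pass more bits than that from the dither to the output error, so the hidden states cannot cancel it. Time invariance then reduces the gauge to a static offset, and continuity of the state at the fault time removes the offset.

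The contributions are as follows. (i) A PE theorem is proved for bounded trajectories of nonlinear systems with Lipschitz derivatives and a smoothing property, which may be unstable or chaotic (Theorem~\ref{th:pe}). (ii) For the above PDE class, one boundary record determines the dynamics along a recurrent trajectory exactly up to a static offset, and approximately so from finite noisy data (Theorems~\ref{th:id} and \ref{th:fin}). (iii) Necessary and sufficient detectability and isolatability conditions are obtained for the PDE itself, for sufficiently long windows and small noise (Theorems~\ref{th:fd} and \ref{th:fi}).

Section~\ref{s:pre} contains the preliminaries and the problem. Section~\ref{s:id} treats identification, and Sections~\ref{s:fd} and \ref{s:fi} treat detection and isolation. Section~\ref{s:ex} gives analytical examples, and Section~\ref{s:con} concludes.

\noindent\textbf{Notation.} $\cH=L^2(0,1)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the space at hand, $|\cdot|$ is the Euclidean norm, and $\|g\|_-=\max_{z\in[0,1]}|\int_0^zg|$. Positive constants $c,C$ may change from line to line. The (upper) density of $S\subset\N$ is the (upper) limit of $\#(S\cap[1,n])/n$.

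\section{Preliminaries and Problem Formulation}\label{s:pre}

\subsection{Linear Parabolic Systems}\label{s:lin}

Fix $h_0\in\R$ and $h_1\in\R\cup\{\infty\}$, and consider
\begin{equation}\label{bc}
\begin{aligned}
-w_z(0,t)+h_0w(0,t)&=v(t),\\
w_z(1,t)+h_1w(1,t)&=0,
\end{aligned}
\end{equation}
where $h_1=\infty$ means $w(1,t)=0$. Let $\cA=-\partial_z^2$ under (\ref{bc}) with $v=0$. By Sturm--Liouville theory, its increasing eigenvalues $\lambda_n$ and orthonormal eigenfunctions $e_n$, $n\ge1$, satisfy
\begin{equation}\label{sl}
|\lambda_m-\lambda_n|\ge c|m^2-n^2|,\quad c\le|e_n(0)|\le\|e_n\|_\infty\le C.
\end{equation}
Let $\cH_s$ have the squared norm $\sum n^{2s}\langle w,e_n\rangle^2$. Then $\cH_{3/5}\subset C[0,1]$, the input $v$ acts as a forcing in $\cH_{-3/5}$, and on bounded time intervals
\begin{equation}\label{sm}
\|e^{-t\cA}\|_{\cH_r\to\cH_s}\le Ct^{-(s-r)/2},\qquad s\ge r.
\end{equation}

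For bounded $q(z,t)$, let $\Sigma_q$ be the system $w_t=w_{zz}+qw+g$ with (\ref{bc}). The \emph{trace} of $w$ is $w(0,\cdot)$. A solution is \emph{free} if $v=0$ and $g=0$. The \emph{response} to square-integrable data $(v,g)$ with compact time support is the solution that vanishes before this support. We use two known results.

\begin{lemma}\label{l:known}
(a) \cite{SS} If $w\in L^2_{\rm loc}$ satisfies $w_t=w_{zz}+qw$ in a rectangle $(-1,a)\times I$ and vanishes for $z<0$, then $w=0$. In particular, a free solution with zero trace on a time interval vanishes on it.

(b) \cite{FGGP} For $g=0$, any state $w_0\in\cH$ of $\Sigma_q$ can be steered to zero in unit time by an input with $\|v\|_{L^2}\le C\|w_0\|$, where $C$ depends only on $h_0,h_1$ and a bound for $q$.
\end{lemma}

In (a), interior regularity makes $w$ a strong solution. Part (b) is proved in \cite{FGGP} for interior controls and Robin conditions. To obtain the form above, wait half a time unit, extend the state evenly to $(-1,1)$, control in $(-1,-\frac12)$, and read off $v$ at $z=0$. A Dirichlet end is handled by odd reflection.

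Letting $\theta$ tend to a Dirac mass and using (a) gives the following fact.
\begin{itemize}
\item[$(*)$] If $b\in C(\R;\cH)$ and the response to $(0,\theta b)$ has zero trace for all $\theta\in C_c(\R)$, then $b=0$.
\end{itemize}

\begin{lemma}\label{l:lin}
For $j=1,2$, let $q_j\in L^\infty((0,1)\times\R)$ and $b_j\in C(\R;\cH^p)$. Suppose that the responses of $\Sigma_{q_j}$ to $(v,b_j^\top\mu)$ have the same trace for all compactly supported $(v,\mu)\in L^2(\R;\R^{1+p})$. Then $q_1=q_2$ and $b_1=b_2$.
\end{lemma}

This lemma serves only as a tool. The related results in \cite{KLL,FKU} concern higher dimensions, and those in \cite{SM,IY} concern time-independent potentials, so a proof is included in the Appendix.

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{plant}
x_t=x_{zz}+f(z,x,u)+\mathbf 1_{t\ge t_0}\phi(z,x,u),\quad y=x(0,\cdot),
\end{equation}
with boundary conditions (\ref{bc}) and input $\sigma=(v,u)\in\R^{1+p}$, $p\ge0$. The functions $f,\phi$, the fault time $t_0$ and the initial state are unknown. The systems of \cite{ZYZW} with a Neumann or Robin condition at one end take this form after rescaling, subtracting a fixed profile and multiplying by an exponential in $z$, provided that the boundary datum at that end can be actuated.

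Fix arbitrary constants $L,R>0$. A \emph{model} is a function $F(z,\xi,\mu)$, measurable in $z$ and $C^1$ in $(\xi,\mu)\in\R^{1+p}$, such that $|F|\le L$, $|\nabla F|\le L$, and $\nabla F$ is $L$-Lipschitz in $(\xi,\mu)$. Here $\nabla=\nabla_{\xi,\mu}$. The set of models is $\cF$. Since only bounded signals occur, local bounds of this kind suffice after a cutoff. A \emph{solution of $F$} solves $x_t=x_{zz}+F(z,x,u)$ with (\ref{bc}), and its \emph{record} is $(\sigma,y)$.

To define the dither, choose distinct primes $\ell_m\ge4^m$. The numbers $P_m=2^{\ell_m}-1$ are odd and pairwise coprime. Take a two-sided $\pm1$ sequence of period $P_m$ in which all words of length $\ell_m$ but one occur exactly once per period, such as a maximum-length shift register sequence \cite{Gol}. Let $s_m$ be its piecewise linear interpolation, and let $\mathbf e_1,\mathbf e_2,\dots$ run cyclically through the coordinate vectors of $\R^{1+p}$. For any fixed $\varepsilon>0$, put
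\begin{equation}\label{dither}
d(t)=\varepsilon\sum_{m\ge1}4^{-m}s_m(2^mt)\,\mathbf e_m .
\end{equation}
Then $|d|\le\varepsilon/3$ and $|\dot d|\le2\varepsilon$. Any choice of the sequences is allowed. The resulting dithers form a compact set that is invariant under integer shifts.

\begin{assumption}\label{a:1}
The functions $f$ and $f+\phi$ belong to $\cF$. The input is $\sigma=g_2(\omega)+d$, where $\dot\omega=g_1(\omega)$ is a fixed finite-dimensional system with globally Lipschitz $g_1,g_2$. Moreover, $|\omega|\le R$ and $|x|\le R$.
\end{assumption}

The operating input $g_2(\omega)$ may thus be constant, periodic, quasi-periodic or chaotic. A \emph{trajectory} $(\sigma,x)$ is a solution whose input and bounds are as in Assumption~\ref{a:1}. For a trajectory on $\R$, let $\mathcal R_j$ be the set of $i\in\N$ such that
\[
|\sigma(t+i)-\sigma(t)|+\|x(\cdot,t+i)-x(\cdot,t)\|_\infty\le1/j,\quad|t|\le j.
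\]
The trajectory is \emph{recurrent} if every $\mathcal R_j$ is infinite with bounded gaps. It is \emph{weakly recurrent} if every $\mathcal R_j$ has positive upper density.

An \emph{offset} is a function $\gamma\in W^{2,\infty}(0,1)$ with $\gamma(0)=\gamma'(0)=0$ and $|\gamma''|\le2L$ that satisfies the boundary condition at $z=1$. Offsets form a compact subset of $C^1[0,1]$.

We write $F_j\to F$ if $\|(F_j-F)(\cdot,\xi,\mu)\|_-\to0$ for all $(\xi,\mu)$.

\begin{lemma}\label{l:cpt}
(a) $\cF$ is sequentially compact. If $F_j\to F$, then $\|(F_j-F)(\cdot,\chi(\cdot),\mu)\|_-\to0$ uniformly for $(\chi,\mu)$ in compact subsets of $C[0,1]\times\R^p$.

(b) Trajectories of $F_j\to F$ on intervals exhausting $\R$ have a subsequence that converges locally uniformly to a trajectory of $F$. The same holds for trajectories that switch from $f$ to $F_j$ at convergent times.

(c) Two solutions of one model with the same record on an interval coincide there.
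\end{lemma}

\begin{proof}
(a) Apply the Arzel\`a--Ascoli theorem to $\int_0^zF_j$. The bounds defining $\cF$ hold for averages of the limit over $z$-intervals, and hence for almost every $z$. The second claim follows by approximating $\chi$ by step functions.

(b) By (\ref{sm}), after one time unit $x$ is uniformly bounded in $\cH_{6/5}$ and $x_t$ in $\cH_{-1}$. This gives compactness, and (a) allows passage to the limit in the weak formulation.

(c) Apply Lemma~\ref{l:known}(a) to the difference.
\end{proof}

The \emph{regime} $\cM$ of a recurrent trajectory is the closure of its integer shifts under locally uniform convergence. By Birkhoff's theorems \cite[Ch.~1]{Fur}, $\cM$ is a compact minimal set: each element is recurrent, and its forward shifts are dense in $\cM$. Also, every trajectory on a half-line has recurrent trajectories among the limits of its shifts.

\section{Identification of System Uncertain Dynamics}\label{s:id}

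\subsection{Persistent Excitation with Hidden States}

The excitation property of (\ref{dither}) is not specific to (\ref{plant}). Let $X$ be a Banach space, $\tau\in\N$, and $\mathcal D=C([0,\tau];\R^{1+p})$. Consider a transition map $\Phi:X\times\mathcal D\to X$, an output error $E:X\times\mathcal D\to\R$, and its input sensitivity $E':X\times\mathcal D\to L^2(0,\tau;\R^{1+p})$. We require a constant $C_0$ and a compact set $\mathcal K\subset X$ such that:
\begin{itemize}
\item[(H1)] $\Phi,E,E'$ are $C_0$-Lipschitz and $\|E'\|\le C_0$;
\item[(H2)] $\Phi(\xi,h)-\Phi(\xi',h)\in r\mathcal K$ whenever $\|\xi-\xi'\|\le r$;
\item[(H3)] $|E(\xi,h'+h)-E(\xi,h')-\langle E'(\xi,h'),h\rangle|\le C_0\|h\|_\infty^2$.
\end{itemize}
Write $d_i\in\mathcal D$ for the restriction of $d(i+\cdot)$ to $[0,\tau]$.

\begin{theorem}\label{th:pe}
Assume (H1)--(H3). Let $(\xi_i)$ be a bounded sequence with $\xi_{i+\tau}=\Phi(\xi_i,d_i)$, and suppose that $E(\xi_i,d_i)\to0$. Then, for every $h_*\in L^2(0,\tau;\R^{1+p})$ and $\alpha>0$, the set
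\[
\mathcal I=\{i\in\N:|\langle E'(\xi_i,d_i),h_*\rangle|\ge\alpha\}
\]
has density zero.
\end{theorem}

\begin{proof}
By linearity and approximation, we may take $h_*=\theta\mathbf e$ with $\theta\in C_c^\infty(0,\tau)$ and a coordinate vector $\mathbf e$. Let $m$ be large with $\mathbf e_m=\mathbf e$, and put $\rho=16^{-m}$ and $n=5m$. Let $\hat d$ be the sum of the first $2m$ terms of (\ref{dither}), so that $|d-\hat d|\le\varepsilon\rho$. Constants below do not depend on $m$.

\emph{Step 1: coding the state.} Cover $\mathcal K$ by balls of radius $1/4$ with centers $k_1,\dots,k_K$. Put
\[
r_j=\max\{2^{-j}\sup_i\|\xi_i\|,\ 4C_0\varepsilon\rho\}.
\]
For a starting time $i$ and a word $\mathsf w=(\mathsf w_0,\dots,\mathsf w_{2n-1})$ with letters in $\{1,\dots,K\}$, define
\begin{equation}\label{code}
c_0=0,\qquad c_{j+1}=\Phi(c_j,\hat d_{i+j\tau})+r_jk_{\mathsf w_j}.
\end{equation}
For each $i$, some word gives $\|\xi_{i+j\tau}-c_j\|\le r_j$ for all $j\le2n$. Indeed, suppose this holds for $j$. Replacing $d$ by $\hat d$ costs at most $r_j/4$. By (H2), a suitable $\mathsf w_j$ leaves a further error of at most $r_j/4$. Finally, $r_j/2\le r_{j+1}$.

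For large $m$ and $j\ge n$ we have $r_j=4C_0\varepsilon\rho$. Let $i$ be so large that the output errors from time $i$ on are at most $\rho$. For the word just found, every $j\in[n,2n)$ with $i+j\tau\in\mathcal I$ satisfies
\begin{equation}\label{event}
\begin{aligned}
|E(c_j,\hat d_{i+j\tau})|&\le C_1\rho,\\
|\langle E'(c_j,\hat d_{i+j\tau}),h_*\rangle|&\ge\alpha/2,
\end{aligned}
\end{equation}
with a fixed constant $C_1$.

\emph{Step 2: the event (\ref{event}) is unlikely.} Let $\psi_l(t)=\max\{0,1-|2^mt-l|\}$ for $0<l<2^m\tau$. Fix $\xi\in X$ and $h'\in\mathcal D$, and let $h=\varepsilon4^{-m}\sum_l\varsigma_l\psi_l\mathbf e$ with independent uniform signs $\varsigma_l$. We claim that the inequalities (\ref{event}) hold at $(\xi,h'+h)$ with probability at most $C2^{-m/2}$.

If they hold for some choice of signs, then $|\langle E'(\xi,h'),h_*\rangle|\ge\alpha/3$ by (H1). Put $a_l=\langle E'(\xi,h'),\psi_l\mathbf e\rangle$. The interpolants $\sum\theta(2^{-m}l)\psi_l$ converge uniformly to $\theta$. This and the Cauchy--Schwarz inequality give
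\[
\sum|a_l|\ge c_*>0,\qquad\sum a_l^2\le C_0^22^{-m}.
\]
The terms with $|a_l|<c_*2^{-m}/(2\tau)$ contribute at most $c_*/2$ to the first sum. By Cauchy--Schwarz, the number $n'$ of the other terms is at least $c_*^22^m/(4C_0^2)$.

By (H3), the first inequality in (\ref{event}) confines $\sum\varsigma_la_l$ to a fixed interval of length $C4^{-m}$, which is less than $c_*2^{-m}/\tau$. The Littlewood--Offord inequality of Erd\H{o}s \cite{Erd} states that a randomly signed sum with $n'$ coefficients of modulus at least $b$ lies in a given open interval of length $2b$ with probability at most $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}\le1/\sqrt{n'}$. The claim follows.

\emph{Step 3: counting.} Fix $\nu>0$. Call $i$ \emph{bad} if, for some word, (\ref{event}) holds for at least $\nu n$ indices $j\in[n,2n)$. This property involves only $\hat d$, so it depends only on $i$ modulo $P_1\cdots P_{2m}$.

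Choose this residue uniformly, and condition on $i$ modulo $P_{m'}$ for all $m'\ne m$. By the Chinese remainder theorem, $2^mi$ remains uniform modulo $P_m$. The interval $[i,i+2n\tau]$ carries $\ell=2^{m+1}n\tau+1\le\ell_m$ signs of $s_m$. Each pattern of these signs has probability at most $2^{\ell_m-\ell}/P_m\le2\cdot2^{-\ell}$. At the cost of a factor $2$, we may therefore treat them as independent.

Fix a word. By (\ref{code}), the signs at times up to $i+j\tau$ determine $c_j$ and all earlier events (\ref{event}). Condition on these signs and on the sign at $i+(j+1)\tau$. Step~2 then bounds the probability of the $j$th event by $C2^{-m/2}$. Summing over words and sets of indices, the density of bad times is at most
\[
2\big(2K^2(C2^{-m/2})^{\nu}\big)^n,
\]
which is below $\nu$ for large $m$. By Step~1, all large $i$ satisfy
\[
\frac1n\sum_{j=n}^{2n-1}\mathbf 1_{\mathcal I}(i+j\tau)\le\nu+\mathbf 1_{\rm bad}(i).
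\]
Averaging over $i$ shows that $\mathcal I$ has upper density at most $2\nu$. Since $\nu$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
In finite dimensions, (H2) follows from (H1). The covering in Step~1 is the smoothing construction used for exponential attractors \cite{EMZ}, read as a finite-rate state encoder as in \cite{LMi}. The point added here is that its rate $\log K$ is independent of $m$, whereas the dither exposes about $m/2$ bits in each window indexed by $\mathcal I$. Unlike a watermark \cite{SK}, the dither is neither random nor secret, and there is no exceptional set of systems or initial states.
\end{remark}

\subsection{Identification from One Record}

\begin{theorem}\label{th:id}
Let $F,G\in\cF$. Let $(\sigma,x)$ be a weakly recurrent trajectory of $F$, and let $(\sigma,\tilde x)$ be a trajectory of $G$ on a half-line $[t_*,\infty)$ with the same dithered input. If $\tilde y(t)-y(t)\to0$ as $t\to\infty$, then there is an offset $\gamma$ such that, for all $t\in\R$ and almost all $z$,
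\begin{align}
G(z,x+\gamma,u)&=F(z,x,u)-\gamma'',\label{id1}\\
\nabla G(z,x+\gamma,u)&=\nabla F(z,x,u),\label{id2}
\end{align}
and $\tilde x-x\to\gamma$ uniformly in $z$. Conversely, if an offset satisfies (\ref{id1}), then $x+\gamma$ is a solution of $G$ with the same record as $x$.
\end{theorem}

\begin{proof}
The converse follows by substitution.

\emph{Step 1: applying Theorem~\ref{th:pe}.} Let $X$ consist of the triples $(x,\tilde x,\omega)$ with $x,\tilde x\in\cH_1$, and let $\Phi$ advance them by $\tau$ under a given dither. For $\chi\in L^2(0,\tau)$, put
\[
E=\langle\chi,y-\tilde y\rangle,\qquad\langle E',h\rangle=\langle\chi,\Lambda h-\tilde\Lambda h\rangle .
\]
Here, for $h=(v,\mu)$, $\Lambda h$ is the trace of the response of $\Sigma_q$ to $(v,b^\top\mu)$ with $(q,b)=\nabla F(z,x,u)$. The operator $\tilde\Lambda$ is defined likewise from $G$ and $\tilde x$.

By (\ref{sm}) and Gronwall's inequality, solutions depend Lipschitz continuously on the data in $C([0,\tau];\cH_1)$, and final states do so in $\cH_{6/5}$. The compact embedding $\cH_{6/5}\subset\cH_1$ gives (H2). The coefficients $(q,b)$ depend Lipschitz continuously on the data in the supremum norm, so the energy estimate gives (H1). Taylor's formula and the same estimate give (H3). The sampled states are eventually bounded in $X$ by (\ref{sm}), and $E$ tends to zero along them. Thus Theorem~\ref{th:pe} applies.

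\emph{Step 2: the linearizations agree.} Enumerate the triples $(\tau,\chi,h_*)$ with $\tau$ even and $\chi,h_*$ in countable dense sets. Since $\mathcal R_j$ has positive upper density, Theorem~\ref{th:pe} provides $i_j\in\mathcal R_j$, $i_j\ge j$, such that $|\langle E',h_*\rangle|\le1/j$ on the window centered at $i_j$ for each of the first $j$ triples.

The shifts of $(\sigma,x)$ by $i_j$ converge to $(\sigma,x)$. By Lemma~\ref{l:cpt}(b), a subsequence of the shifts of $\tilde x$ converges to a trajectory $\bar x$ of $G$ on $\R$ with the same record as $x$. The coefficients of the linearized systems converge locally uniformly. Hence the linearizations along $x$ and $\bar x$ have the same input--output map on every interval $[-\tau/2,\tau/2]$. Lemma~\ref{l:lin} gives
\begin{equation}\label{grad}
\nabla G(z,\bar x,u)=\nabla F(z,x,u)=(q,b).
\end{equation}

\emph{Step 3: the difference is static.} Put $\gamma=\bar x-x$ and $g=G(z,\bar x,u)-F(z,x,u)$. The input is Lipschitz, so $x,\bar x\in H^1_{\rm loc}(\R;\cH)$ by maximal regularity. The chain rule and (\ref{grad}) give $g_t=q\gamma_t$.

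Since $\gamma$ has zero boundary input and zero trace, the extensions by zero to $z<0$ satisfy $\gamma_t-\gamma_{zz}=g$ in the sense of distributions on $(-1,1)\times\R$. Differentiating in $t$ yields
\[
(\partial_t-\partial_z^2)\gamma_t=q\gamma_t .
\]
By Lemma~\ref{l:known}(a), $\gamma_t=0$. Thus $\gamma''=-g$, so $\gamma$ is an offset and (\ref{id1}), (\ref{id2}) hold.

Finally, any joint limit of shifts of $\tilde x$ and $\bar x$ by integers tending to infinity consists of two solutions of $G$ with the same record. They coincide by Lemma~\ref{l:cpt}(c). Hence $\tilde x-\bar x\to0$.
\end{proof}

For a recurrent trajectory $(\sigma,x)$ of $F$ with regime $\cM$, define the \emph{mismatch} of a model $G$ by
\begin{equation}\label{mis}
\varrho(G)=\min_\gamma\sup_t\|G(\cdot,x+\gamma,u)+\gamma''-F(\cdot,x,u)\|_-,
\end{equation}
where $\gamma$ ranges over offsets. By minimality, every element of $\cM$ gives the same value.

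\begin{theorem}\label{th:fin}
Given $F$, $\cM$ and $\eta>0$, there are $T_*\in\N$ and $\delta_*>0$ with the following property. If a trajectory of any $G\in\cF$ and an element of $\cM$ have records within $6\delta_*$ of each other on $[i-2T_*,i]$ for some integer $i$, then $\varrho(G)<\eta$.
\end{theorem}

\begin{proof}
Otherwise, after integer shifts, there are models $G_j$ with $\varrho(G_j)\ge\eta$ having records within $6/j$ of records from $\cM$ on $[-j,j]$. By Lemma~\ref{l:cpt}, along a subsequence $G_j\to G$, and $G$ has a trajectory with the same record as an element of $\cM$. Theorem~\ref{th:id} gives an offset satisfying (\ref{id1}). Using this offset in (\ref{mis}), Lemma~\ref{l:cpt}(a) yields $\varrho(G_j)\to0$, a contradiction.
\end{proof}

\begin{remark}
Theorems~\ref{th:id} and \ref{th:fin} are output-based counterparts of the local identification result in \cite[Th.~1]{ZYZW}. They apply to any model in $\cF$, for example a neural network, however it was trained. The offset is the time-independent case of the gauge in \cite{KLL}. It does not affect the sensitivities (\ref{id2}) or the time increments of the state, so these are identified at every location.
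\end{remark}

\section{Fault Detection Scheme}\label{s:fd}

\subsection{FD Residual Design and Decision Making}

Let $F^0=f$ be the normal mode, and let $F^k=f+\phi^k\in\cF$, $k=1,\dots,N$, be the trained faulty modes. Detection uses only $k=0$.

\begin{assumption}\label{a:2}
For each mode, the record of one recurrent trajectory $(\sigma^k,x^k)$, with regime $\cM_k$, is stored on $[0,T_{\rm tr}]$. The stored records $Y^k$ and the monitored record $Y$, which starts at time $0$, have errors at most $\delta$.
\end{assumption}

For a window length $T\in\N$ and integers $i\ge T$, define
\begin{equation}\label{res}
r_k(i)=\min_{\substack{j\in\N\\T\le j\le T_{\rm tr}}}\ \sup_{0\le s\le T}|Y(i-s)-Y^k(j-s)|.
\end{equation}
No model has to be fitted or simulated. Given $T$ and $\delta>0$, we take $T_{\rm tr}$ so large that the record of every element of $\cM_k$ on $[-T,0]$ is within $\delta$ of one of the noise-free training windows. This is possible by compactness and minimality. The triangle inequality then gives
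\begin{equation}\label{thr}
r_k(i)\le4\delta
\end{equation}
whenever the true record on $[i-T,i]$ is within $\delta$ of a record from $\cM_k$.

\textbf{Fault detection decision making}: An alarm is raised at the first integer $t_d$ with $r_0(t_d)>4\delta$.

By (\ref{thr}), there is no false alarm as long as the record stays within $\delta$ of the normal regime.

\subsection{Detectability Condition}

Define the size of a fault by $|\phi|_0=\sup_t\|\phi(\cdot,x^0,u^0)\|_-$. It is positive unless $\phi$ vanishes almost everywhere along the normal trajectory.

\begin{theorem}\label{th:fd}
Under Assumptions~\ref{a:1} and \ref{a:2}, let $\eta>0$. There are $T_*\in\N$ and $\delta_*>0$, independent of $\phi$, $t_0$ and the initial state, such that the following holds for $T\ge2T_*$ and $\delta\le\delta_*$. Every fault with $|\phi|_0\ge\eta$ and $t_0\ge T$ gives
\[
r_0(\lfloor t_0\rfloor+T_*)>4\delta,
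\]
so that $t_d\le t_0+T_*$. Conversely, a fault with $|\phi|_0=0$ leaves the entire state of a plant operating in $\cM_0$ unchanged.
\end{theorem}

\begin{proof}
The converse follows from minimality and uniqueness of solutions.

Suppose that the first claim fails for $T_*=j$ and $\delta_*=1/j$, for every $j$. After shifting by $\lfloor t_0\rfloor$, we obtain faults $\phi_j$ of size at least $\eta$, occurring in $[0,1]$, whose true records are within $6/j$ of records from $\cM_0$ on $[-j,j]$.

By Lemma~\ref{l:cpt}, along a subsequence $f+\phi_j\to G\in\cF$ with $|G-f|_0\ge\eta$. In the limit, a trajectory $\tilde x$ switches from $f$ to $G$ at some $t_0\in[0,1]$ and has the same record on $\R$ as some $(\sigma,x)\in\cM_0$. Lemma~\ref{l:cpt}(c) gives $\tilde x=x$ for $t\le t_0$.

By Theorem~\ref{th:id}, there is an offset $\gamma$ such that $x+\gamma$ is a solution of $G$ with this record. Lemma~\ref{l:cpt}(c) now gives $\tilde x=x+\gamma$ for $t\ge t_0$. Continuity at $t_0$ forces $\gamma=0$. By (\ref{id1}), $G=f$ along $x$, and hence along all of $\cM_0$. This contradicts $|G-f|_0\ge\eta$.
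\end{proof}

\begin{remark}
In the normal regime, one boundary sensor therefore detects exactly the faults that a measurement of the whole state could detect. These include faults far from the sensor and faults orthogonal to any prescribed Galerkin modes. The constants $T_*,\delta_*$ depend on the normal plant and its regime. They come from compactness, and no rate is claimed.
\end{remark}

\section{Fault Isolation Scheme}\label{s:fi}

\subsection{FI Residual Design and Decision Making}

After detection, the residuals (\ref{res}) with $k\ge1$ are evaluated. The occurring dynamics $G=f+\phi$ need not equal any trained mode.

\textbf{Fault isolation decision making}: At an integer time $i\ge t_d+T$, mode $k$ is rejected if $r_k(i)>4\delta$. If exactly one mode is not rejected at that time, the fault is assigned to it.

\subsection{Isolatability Condition}

Let $\varrho_k$ be the mismatch (\ref{mis}) relative to $F^k$ and $\cM_k$.

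\begin{theorem}\label{th:fi}
Under Assumptions~\ref{a:1} and \ref{a:2}, let $\eta>0$. For all sufficiently large $T$ and sufficiently small $\delta>0$, there is $\bar\rho>0$ such that the following holds whenever the plant obeys a model $G\in\cF$ on $[i-T,i]$.

(i) If $\varrho_k(G)\ge\eta$, then mode $k$ is rejected, whatever the state of the plant.

(ii) Suppose that $\sup_t\|(G-F^l)(\cdot,x^l,u^l)\|_-\le\bar\rho$. Suppose also that the plant's input on the window, and its state in $\cH_1$ at time $i-T$, are within $\bar\rho$ of those of an element of $\cM_l$. Then mode $l$ is not rejected.

Hence the fault is assigned to $l$ if (ii) applies and $\varrho_k(G)\ge\eta$ for all $k\ne l$. Conversely, if $\varrho_k(G)=0$, then some bounded solution of $G$ has exactly the true training record of mode $k$.
\end{theorem}

\begin{proof}
If $r_k(i)\le4\delta$, the true record is within $6\delta$ of a record from $\cM_k$. So (i) follows from Theorem~\ref{th:fin}.

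In (ii), the difference of the two states solves some $\Sigma_q$ with $|q|\le L$. Its boundary input is at most $\bar\rho$. Its forcing is at most $C\bar\rho$ in $\cH_{-1}$, because integration by parts gives $\|g\|_{\cH_{-1}}\le C\|g\|_-$. By (\ref{sm}) and Gronwall's inequality, the difference is at most $C_T\bar\rho$ in $\cH_{3/5}$ throughout the window. For small $\bar\rho$, (\ref{thr}) applies.

The last claim is the converse part of Theorem~\ref{th:id}.
\end{proof}

\section{Case Studies}\label{s:ex}

The examples are analytical. Consider first the catalytic rod of \cite{EG,ZYZW}, with a flux actuator at $z=0$ and trajectories in $x>-1$. After scaling,
\[
\begin{aligned}
f&=\beta_TA(x)+\beta_u(b(z)u-x),\\
A(x)&=e^{-4/(1+x)}-e^{-4}.
\end{aligned}
\]
Actuator, state and component faults are combined in
\[
\phi=\tilde b(z)u+\tilde h(z)x+\tilde\beta A(x),
\]
where $\tilde b,\tilde h$ are step functions and $\tilde h$ vanishes near $z=0$. All functions are cut off outside a neighborhood of the operating range. We show that two distinct modes of this family, including the normal one, always have positive mismatch.

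Suppose that $\varrho_k(F^l)=0$, with offset $\gamma$. Applying Theorem~\ref{th:id} to $x^k+\gamma$, with $R$ enlarged if necessary, gives (\ref{id2}). Let $a<1$ be maximal such that the two modes agree for almost all $z<a$. On $(0,a)$, (\ref{id1}) gives $|\gamma''|\le L|\gamma|$, so $\gamma(a)=0$. By (\ref{id2}),
\[
|\nabla(F^l-F^k)(z,x^k,u^k)|\le L|\gamma(z)|\to0\quad\text{as }z\downarrow a.
\]
If the values of $\tilde\beta$ differ, then $a=0$, and this contradicts $A'>0$. Otherwise the gradient on the left is a nonzero constant just to the right of $a$, again a contradiction. Since $|\phi|_0\ge\varrho_0(f+\phi)$, all nonzero faults of this family are detectable and pairwise isolatable, whatever their magnitudes and locations.

Next, the dither cannot be omitted. Let $d=0$ and $u=(\cos2\pi t,\sin2\pi t)$. Let $\gamma(z,t)\not\equiv0$ be smooth, $1$-periodic in $t$, compactly supported in $0<z<1$, and zero at $t_0$. Smooth periodic functions of $t$ are smooth functions of $u$. Hence the gauge transform
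\[
f+\phi=f(z,\xi-\gamma,u)+\gamma_t-\gamma_{zz}
\]
is a model for a larger $L$. This fault changes the state to $x+\gamma$ and leaves the record unchanged.

Finally, recurrence cannot be omitted from Theorem~\ref{th:id}. Take $F=-\xi$ on the operating range, $p=0$, $h_0=h_1=0$, $v=d$ and $x(\cdot,0)=1$. Let $\gamma\not\equiv0$ be smooth and supported in $[\frac14,\frac34]\times[1,2]$. If $\varepsilon$ and $\|\gamma\|_{C^1}$ are small, then $(z,t)\mapsto(z,x+\gamma)$ is a diffeomorphism near this rectangle, and these values are visited only once. So $\gamma_t-\gamma_{zz}+\gamma$ is a smooth function of $(z,x+\gamma)$. Adding it to $F$ gives a model with the solution $x+\gamma$ and the same record. By Lemma~\ref{l:cpt}(c), no static offset satisfies (\ref{id1}).

\section{Conclusions}\label{s:con}

For one-dimensional semilinear parabolic systems with a Lipschitz gradient, a fixed small dither on all inputs makes one recurrent trajectory informative through a single sensor at the flux-actuated end. The dynamics along the trajectory are determined exactly up to a static offset. This yields necessary and sufficient FDI conditions for residuals built from recorded data. The results are qualitative. Because the boundary inverse problem is severely ill-posed, the admissible noise should be expected to be very small, and explicit bounds for it and for the delay remain open.

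\appendix[Proof of Lemma~\ref{l:lin}]

The proof combines a high-frequency form of Floquet bundles \cite{CLM}, the transformation operator method \cite{SM,IY}, and a Carleman estimate. Write $\Sigma_j=\Sigma_{q_j}$, and let $|q_j|\le M$. It suffices to prove $q_1=q_2$, since $(*)$ then gives $b_1=b_2$.

\emph{Step 1: diagonalization.} Let $Q(t)$ be multiplication by one of the potentials, and use matrices in the basis $(e_n)$. Let $\Pi$ keep the entries with $m=n$ or $m,n\le n_0$, and erase the others. For a bounded operator function $B(t)$, define $\Gamma B$ to be zero at the kept positions. At the other positions, let its entry be the unique bounded solution on $\R$ of
\[
\dot r+(\lambda_m-\lambda_n)r=B_{mn}.
\]
By (\ref{sl}), these entries are at most $C\sup_t\|B\|/|m^2-n^2|$. Thus $\Gamma B$ is continuous in the Hilbert--Schmidt norm, with $\|\Gamma B\|_{\rm HS}\le Cn_0^{-1/2}\sup_t\|B\|$.

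For large $n_0$, the contraction principle gives a solution of
\[
Z=\Gamma(Q\Psi-ZD),\quad\Psi=I+Z,\quad D=\Pi(Q\Psi),
\]
with $\sup_t\|Z\|_{\rm HS}\le1/2$. Then $\|D\|\le2M$. Since $\Pi(ZD)=0$, we have entrywise
\[
\dot\Psi+\cA\Psi-\Psi\cA=Q\Psi-\Psi D.
\]
Hence the free solutions are $w=\Psi\xi$ with $\dot\xi=(D-\cA)\xi$. This is immediate for finitely supported $\xi$, and follows in general by continuity. The functions $p_n=\Psi e_n$ satisfy
\begin{equation}\label{pn}
\|p_n(\cdot,t)-e_n\|_\infty\le C\log(n+1)/n,
\end{equation}
with $C$ independent of $n_0$. Choose $n_0$ so that, for both systems and all $n\ge n_0$, we have $\lambda_{n+1}-\lambda_n>4M$ and $|p_n(0,t)|\ge c$. Superscripts distinguish the two systems.

\emph{Step 2: the transformation operator.} Let $\psi=\Psi^2\xi$ be a free solution of $\Sigma_2$ with finitely supported $\xi$. It exists on all of $\R$. By Lemma~\ref{l:known}(b), for each $s$ there is an input on $[s-1,s]$, of norm at most $C\|\psi(s-1)\|$, whose $\Sigma_2$-response equals $\psi$ after time $s$. Its $\Sigma_1$-response is then free and has the trace of $\psi$. By Lemma~\ref{l:known}(a), these responses fit together into a unique free solution $\hat\psi$ of $\Sigma_1$ on $\R$ with the trace of $\psi$, and
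\begin{equation}\label{gr}
\|\hat\psi(s)\|\le C\|\psi(s-1)\|.
\end{equation}

For $n>n_0$, take $\psi=\kappa_np_n^2$ with $\kappa_n(t)=\exp\int_0^t(D^2_{nn}-\lambda_n)$. Then
\[
\|\hat\psi(t)\|\le C_ne^{-\lambda_nt+2M|t|}.
\]
By the choice of the gaps, a nonzero block of $(\Psi^1)^{-1}\hat\psi$ below index $n$ would violate this bound as $t\to\infty$. A nonzero component above $n$ would violate it as $t\to-\infty$. So $\hat\psi$ is a multiple of $p_n^1$, and equality of the traces gives
\begin{equation}\label{hat}
\hat\psi=\kappa_n\frac{p_n^2(0,t)}{p_n^1(0,t)}\,p_n^1 .
\end{equation}

Define $U(t)\psi(t)=\hat\psi(t)$ and $K=U-I$. By (\ref{pn}) and (\ref{hat}), $\|Kp_n^2\|\le C\log(n+1)/n$ for $n>n_0$. By (\ref{gr}), $K$ is uniformly bounded on the remaining finite block. Thus $K(t)$ extends to a strongly continuous family with uniformly bounded Hilbert--Schmidt norms. By density, $U$ maps every free solution of $\Sigma_2$ to a free solution of $\Sigma_1$ with the same trace. More generally:
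\begin{itemize}
\item[$(**)$] If $w$ is the $\Sigma_2$-response to $(v,g)$, then $Uw$ is the $\Sigma_1$-response to $(v,Ug)$ and has the same trace.
\end{itemize}
For $v=0$ this is Duhamel's formula. For $g=0$, switch $v$ off at an arbitrary time $s$. Afterwards, $Uw$ and the $\Sigma_1$-response are free with equal traces, so they agree at $s$.

\emph{Step 3: the kernel equation.} Let $k(z,z',t)$ be the kernel of $K(t)$. Extend $k,q_1,q_2$ by zero to negative spatial arguments. Apply $(**)$ to $w=\zeta(z)\theta(t)$, with $\zeta\in C_c^\infty(-\infty,1)$, $\theta\in C_c^\infty(\R)$ and $g=w_t-w_{zz}-q_2w$. Then $Kw$ has zero boundary input and zero trace, and
\[
(\partial_t-\partial_z^2-q_1)Kw=Kg+(q_1-q_2)w .
\]
Test this against any function in $C_c^\infty(-\infty,1)$ and integrate in $t$. No boundary terms arise. Products of test functions span a dense set, so in the sense of distributions on $\{z,z'<1\}\times\R$,
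\begin{equation}\label{ker}
\begin{aligned}
k_t-k_{zz}+k_{z'z'}={}&(q_1(z,t)-q_2(z',t))k\\
&+(q_1-q_2)(z,t)\,\delta_0(z-z').
\end{aligned}
\end{equation}

\emph{Step 4: uniqueness in a quadrant.} Let $P=\partial_t+\partial_\alpha\partial_\beta$. We claim that a function $k\in L^2(\{\alpha,\beta>0\}\times\R)$ that vanishes for $\alpha+\beta>1$ and satisfies $|Pk|\le C|k|$ is zero.

Fix $\epsilon>0$, and put
\[
\varphi=\alpha\beta+\epsilon(\alpha+\beta)+\tfrac\epsilon2(\alpha^2+\beta^2),\quad V=\varphi_\beta\partial_\alpha+\varphi_\alpha\partial_\beta+1.
\]
Then $e^{\lambda\varphi}Pe^{-\lambda\varphi}=S+S'$, where $S=\partial_\alpha\partial_\beta+\lambda^2\varphi_\alpha\varphi_\beta$ is symmetric and $S'=\partial_t-\lambda V$ is antisymmetric. With $\nabla$ and $\Delta$ acting on $(\alpha,\beta)$,
\[
[S,S']=-\epsilon\lambda\Delta-2\lambda S+\lambda^3(4\varphi_\alpha\varphi_\beta+\epsilon|\nabla\varphi|^2).
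\]
In the quadrant, $\varphi_\alpha,\varphi_\beta\ge\epsilon$. So for large $\lambda$ and test functions $w$,
\[
\|(S+S')w\|^2\ge\tfrac12\|Sw\|^2+\epsilon\lambda\|\nabla w\|^2+\epsilon^2\lambda^3\|w\|^2 .
\]
For $w=e^{\lambda\varphi}H$ we have $e^{\lambda\varphi}H_{\alpha\beta}=Sw-\lambda Vw$. If $H$ is supported in $\alpha+\beta\le2$, it follows that
\begin{equation}\label{car}
\|e^{\lambda\varphi}H_{\alpha\beta}\|\le C\lambda^{1/2}\|e^{\lambda\varphi}PH\|.
\end{equation}

Let $Jg=\int_\alpha^\infty\!\int_\beta^\infty g$. Young's inequality gives $\|e^{\lambda\varphi}Jg\|\le(\epsilon\lambda)^{-2}\|e^{\lambda\varphi}g\|$. The function $W=Jk$ vanishes for $\alpha+\beta>1$ and satisfies $W_{\alpha\beta}=k$ and $PW=J(Pk)$. Hence $W,\nabla W,W_t\in L^2$.

Let $\chi(\alpha,\beta)$ be a smooth cutoff that vanishes near the axes and equals $1$ for $\min\{\alpha,\beta\}\ge\epsilon$. By approximation, (\ref{car}) holds for $H=\chi W$. On the support of $W$, we have $\varphi\le3\epsilon$ wherever $\chi\ne1$. Therefore
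\[
\|e^{\lambda\varphi}k\|\le C\lambda^{-3/2}\|e^{\lambda\varphi}k\|+C\lambda^{1/2}e^{3\epsilon\lambda}.
\]
Letting $\lambda\to\infty$ gives $k=0$ for $\alpha\beta>3\epsilon$. Letting $\epsilon\to0$ proves the claim.

\emph{Step 5: continuation.} Let $a\in[0,1]$ be maximal with $q_1=q_2$ almost everywhere for $z<a$, and suppose $a<1$. We first show that the kernel $k$ vanishes if $z<a$ or $z'<a$.

If $w$ is free for $\Sigma_2$, Lemma~\ref{l:known}(a) gives $Kw=0$ on $(0,a)$. So $k=0$ for $z<a$.

Next, let $w_j^*$ be the response of the backward adjoint of $\Sigma_j$ to a boundary input $v^*$. For the response $w_j$ to $(v,g)$, Green's formula reads
\[
\int v^*w_j(0,t)\,dt=\int v\,w_j^*(0,t)\,dt+\iint g\,w_j^*\,dz\,dt .
\]
Taking $g=0$ shows that $w_1^*$ and $w_2^*$ have equal traces. By Lemma~\ref{l:known}(a), with time reversed, they agree for $z<a$. Taking $v=0$ then shows that $w_1$ and $w_2$ have equal traces whenever $g$ is supported in $z<a$. By $(**)$, the $\Sigma_1$-response to $(0,Kg)$ has zero trace for such $g$. By $(*)$, $k=0$ for $z'<a$.

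Now put $\alpha=1+a-z-z'$ and $\beta=\pm(z'-z)$, and extend $k$ by zero to all points with $\min\{z,z'\}<a$. In each of the two quadrants, $k$ vanishes for $\alpha+\beta>1-a$, and the remaining triangle lies in $\{z,z'<1,\ z\ne z'\}$. The operator in (\ref{ker}) becomes $\partial_t\mp4\partial_\alpha\partial_\beta$. After rescaling and possibly reversing time, Step~4 applies to $k/\cosh t$. Thus $k=0$ almost everywhere for $z+z'<1+a$. By (\ref{ker}), $q_1=q_2$ for $z<(1+a)/2$, contradicting the maximality of $a$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{EG} N.~H. El-Farra and S.~Ghantasala, ``Actuator fault isolation and reconfiguration in transport-reaction processes,'' \emph{AIChE J.}, vol.~53, pp.~1518--1537, 2007.

\bibitem{DPM} S.~Dey, H.~E. Perez, and S.~J. Moura, ``Robust fault detection of a class of uncertain linear parabolic PDEs,'' \emph{Automatica}, vol.~107, pp.~502--510, 2019.

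\bibitem{FD} F.~Fischer and J.~Deutscher, ``Flatness-based algebraic fault diagnosis for distributed-parameter systems,'' \emph{Automatica}, vol.~117, 108987, 2020.

\bibitem{ZYZW} J.~Zhang, C.~Yuan, W.~Zeng, and C.~Wang, ``Fault detection and isolation of uncertain nonlinear parabolic PDE systems,'' arXiv:2203.15850, 2022.

\bibitem{WH} C.~Wang and D.~J. Hill, \emph{Deterministic Learning Theory for Identification, Recognition, and Control}. CRC Press, 2009.

\bibitem{KGPB} A.~J. Kurdila, J.~Guo, S.~T. Paruchuri, and P.~Bobade, ``Persistence of excitation in reproducing kernel Hilbert spaces, positive limit sets, and smooth manifolds,'' arXiv:1909.12274, 2019.

\bibitem{YZF} C.~Yuan, M.~Zhou, and Y.~Fu, ``Extended deterministic learning under local finite-time excitation,'' arXiv:2611.28540, 2026.

\bibitem{CN} S.~L. Campbell and R.~Nikoukhah, \emph{Auxiliary Signal Design for Failure Detection}. Princeton Univ. Press, 2004.

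\bibitem{SK} B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol.~105, pp.~219--240, 2017.

\bibitem{WRMD} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, pp.~325--329, 2005.

\bibitem{LM} D.~L\'opez-Montero, ``Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications,'' arXiv:2609.25431, 2026.

\bibitem{Sus} H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Syst. Theory}, vol.~12, pp.~371--393, 1979.

\bibitem{SW} E.~D. Sontag and Y.~Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, ``One-shot identification of analytic systems,'' arXiv:2611.30470, 2026.

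\bibitem{Isa} V.~Isakov, ``On uniqueness in inverse problems for semilinear parabolic equations,'' \emph{Arch. Ration. Mech. Anal.}, vol.~124, pp.~1--12, 1993.

\bibitem{KLL} Y.~Kian, T.~Liimatainen, and Y.-H. Lin, ``On determining and breaking the gauge class in inverse problems for reaction-diffusion equations,'' arXiv:2303.16115, 2023.

\bibitem{FKU} A.~Feizmohammadi, Y.~Kian, and G.~Uhlmann, ``Partial data inverse problems for reaction-diffusion and heat equations,'' arXiv:2406.01387, 2024.

\bibitem{SS} J.-C. Saut and B.~Scheurer, ``Unique continuation for some evolution equations,'' \emph{J. Differential Equations}, vol.~66, pp.~118--139, 1987.

\bibitem{FGGP} E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos, S.~Guerrero, and J.-P. Puel, ``Null controllability of the heat equation with boundary Fourier conditions: The linear case,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~12, pp.~442--465, 2006.

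\bibitem{SM} T.~Suzuki and R.~Murayama, ``A uniqueness theorem in an identification problem for coefficients of parabolic equations,'' \emph{Proc. Japan Acad. Ser. A}, vol.~56, pp.~259--263, 1980.

\bibitem{IY} O.~Imanuvilov and M.~Yamamoto, ``One-dimensional coefficient inverse problems by transformation operators,'' arXiv:2407.12205, 2024.

\bibitem{Gol} S.~W. Golomb, \emph{Shift Register Sequences}. Holden-Day, 1967.

\bibitem{Fur} H.~Furstenberg, \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton Univ. Press, 1981.

\bibitem{Erd} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, pp.~898--902, 1945.

\bibitem{EMZ} M.~Efendiev, A.~Miranville, and S.~Zelik, ``Exponential attractors for a nonlinear reaction-diffusion system in $\R^3$,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~330, pp.~713--718, 2000.

\bibitem{LMi} D.~Liberzon and S.~Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp.~3330--3344, 2018.

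\bibitem{CLM} S.-N. Chow, K.~Lu, and J.~Mallet-Paret, ``Floquet bundles for scalar parabolic equations,'' \emph{Arch. Ration. Mech. Anal.}, vol.~129, pp.~245--304, 1995.

\end{thebibliography}
\end{document}
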